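# When the information bound for a bivariate distribution under covariate-dependent censoring can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response $Y$ is right censored by a variable that is conditionally independent of $Y$ given $d$ covariates. We consider estimation, at a fixed point and under squared error, of the joint survival function of $Y$ and one covariate. The law of the data, including the covariate density, is assumed to be $s$-Hölder in the covariates in total variation and to satisfy positivity bounds. We study the minimax difference between the normalized risk and the information bound, and show that it changes sign. It is negative, of exact order $n^{-1/(2s+1)}$, if $d<4s^2/(s+1)$. It is positive, of exact order $n^{-(4s-d)/(4s+d)}$, if $4s^2/(s+1)<d<4s$. On the boundary both signs occur, depending on the Hölder radius. With one covariate and two derivatives on the quantile scale, we also show that the worst-case gain of Akritas's nearest neighbor estimator is at most of order $n^{-1/3}$, while a reweighted version attains the optimal order $n^{-1/5}$.

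*Key words and phrases.* Deficiency, second-order minimax risk, conditional Kaplan–Meier estimator, van Trees inequality, $U$-statistics.

## 1. Introduction

Akritas (1994) estimated the joint distribution of a scalar covariate and a censored response by averaging the conditional product-limit estimators of Beran (1981). The censoring was allowed to depend on the covariate. Assuming two derivatives in the covariate, he proved weak convergence of this nearest neighbor estimator (NNE) and a convolution theorem, and he proposed an extension to several covariates. The convolution theorem rules out a smaller limiting variance for regular estimators. It does not say whether the risk can stay below that limit, or must exceed it, for large finite $n$.

Let $\psi(P)$ be the bivariate survival function at a fixed point, and let $\sigma^2(P)$ be its information bound. For an estimator $T$ and a class $\mathcal U$ of laws, put

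$$
e_n(T,P)=nE_P\{T-\psi(P)\}^2-\sigma^2(P),\qquad 
\Delta_n(\mathcal U)=\inf_T\sup_{P\in\mathcal U}e_n(T,P).
$$

A negative $\Delta_n$ means that one estimator beats the bound at every law of the class. In the sense of Hodges and Lehmann (1970), $n|\Delta_n|$ is the order of the number of observations saved or lost.

With $d$ covariates and smoothness $s$, two sequences compete:

$$
A_n=n^{-(4s-d)/(4s+d)},\qquad B_n=n^{-1/(2s+1)}.
$$

Smoothing across the edge of the quadrant gains $B_n$. Unknown censoring makes $\psi$ nonlinear, which costs $A_n$. Under the smoothness and positivity assumptions of Section 2, and for $d<4s$, we prove that

$$
cA_n-KB_n\le\Delta_n\le KA_n-cB_n
$$

for large $n$. The sign therefore changes at $d=4s^2/(s+1)$, strictly inside the range where the bound is attainable to first order. With two derivatives the result is as follows.

| Number of covariates | $1$ to $5$ | $6$ | $7$ | $8$ or more |
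|---|---|---|---|---|
| Order of $\Delta_n$ | $-n^{-1/5}$ | $+n^{-1/7}$ | $+n^{-1/15}$ | at least a positive constant |

With one covariate the change occurs at $s=(1+\sqrt{17})/8$. Without censoring there is no change of sign (Remark 3.1).

The gain from smoothing an uncensored empirical distribution function is classical [Reiss (1981), Falk (1983)], and Golubev and Levit (1996) developed its minimax theory. Positive second-order minimax terms were obtained for partial linear models by Golubev and Härdle (2000), and for a shift model by Dalalyan, Golubev and Tsybakov (2006).

The exponent in $A_n$ comes from the theory of nonlinear functionals [Bickel and Ritov (1988), Birgé and Massart (1995)]. Robins et al. (2009) obtained the corresponding lower bound for missing data, and our conclusion for $d\ge4s$ is essentially theirs. For $d<4s$ such a bound on the total risk is smaller than the first-order term and says nothing about $\Delta_n$. In that range Newey and Robins (2018) constructed estimators of related functionals with remainders of order $A_n^{1/2}$, which they describe as the fastest known. To locate the change of sign, we show that for every estimator the cost $A_n$ is added to the information bound, and that at most a multiple of $B_n$ can be recovered. We know of no earlier second-order minimax result for the present problem.

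Section 2 gives the assumptions. Section 3 constructs an estimator, and Section 4 proves the matching lower bound. Section 5 treats the NNE, with no smoothness assumed of the covariate distribution. Section 6 lists open questions.

Throughout, $c$ and $K$ are positive constants that may change between occurrences. A quantity is *negligible* if its $L^2$ norm is $O(n^{-a})$ for every $a$, uniformly over the class considered.

## 2. Assumptions and definitions

We observe $n$ independent copies of $D=(Z,\delta,X)$. Here $Z=Y\wedge C<\infty$, $\delta=I(Y\le C)$, and $X=(X^1,\dots,X^d)\in[0,1]^d$ has density $g$. The variables $Y,C\in[0,\infty]$ are independent given $X$. Fix $x_0\in(0,1)$, $y_0>0$ and $\eta\in(0,1/4)$, and put

$$
\psi(P)=P(X^1>x_0,\ Y>y_0),\qquad I_0(x)=I(x^1>x_0).
$$

Let $V=(Z,\delta)$ if $Z\le y_0$, and $V=\infty$ otherwise. Denote its range by $\mathcal V$ and the unit mass at $v$ by $\iota_v$. Measures carry the total variation norm, and $\langle f,q\rangle=\int f\,dq$. Define the measure-valued function

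$$
p(x)=g(x)P(V\in\cdot\mid X=x).
$$

Let $s>0$, and let $\ell$ be the largest integer less than $s$. For a Banach-valued function $F$, let $[F]_s$ be the maximum of the supremum norms of its derivatives of orders $1,\dots,\ell$ and the $(s-\ell)$-Hölder constants of its derivatives of order $\ell$. The class $\mathcal P=\mathcal P(s,L)$ is defined by two assumptions.

**A1.** $[p]_s\le L$.

**A2.** For all $x$, $\eta\le g(x)\le1/\eta$ and $P(Z>y_0\mid x)\ge\eta$.

No smoothness in time is assumed. The lower bound will hold on every neighborhood

$$
\mathcal N=\{P\in\mathcal P:\ |dP/dP_0-1|\le\alpha\},\qquad \alpha>0,
$$

of a law $P_0$ of the following kind.

**A3.** $P_0$ satisfies A1 and A2 with strict inequalities, and $P_0(X^1>x_0,\ C<Y\le y_0)>0$.

Such laws exist for every $L$: take $X$ uniform and independent of a suitable pair $(Y,C)$.

**Remark 2.1.** Every law of $D$ arises from a conditionally independent pair. Given $x$, let $Y$ have hazard $P(Z\in dz,\delta=1\mid x)/P(Z\ge z\mid x)$. Let $C$ have the analogous hazard for $\delta=0$, with failures at $z$ removed from the denominator. We may therefore perturb the law of $D$ directly.

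We use a series for the product-limit functional. In a sequence $v_i=(z_i,\delta_i)$, call $i$ a *record* if $z_i>z_j$ for all $j<i$. Let $r_m(v_1,\dots,v_m)=1$ if no $v_i$ is $\infty$ and $m$ is the first uncensored record, and let $r_m=0$ otherwise. For a measure $q$, write $g_q=q(\mathcal V)$ and let $q^\circ$ be its restriction to $\mathcal V\setminus\{\infty\}$. Put

$$
\Psi(q)=g_q-\sum_{m\ge1}g_q^{1-m}q^{\otimes m}(r_m).
\tag{2.1}
$$

Proposition A.1 gives $\Psi(p(x))=g(x)P(Y>y_0\mid x)$. Hence $\psi(P)=\int I_0\Psi(p)\,dx$.

The series is analytic on the complex measures with $\|q^\circ\|<|g_q|$. By Cauchy's inequalities, each derivative of $\Psi$ is bounded on the convex set

$$
\mathcal K=\{q:\ \eta/2\le g_q\le2/\eta,\ \|q^\circ\|\le(1-\eta/2)g_q\}.
$$

This set contains a real ball of fixed radius about each $p(x)$. If $F$ has bounded derivatives on $\mathcal K$, the chain rule gives

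$$
[F\circ p]_s\le KL,
\tag{2.2}
$$

with $K$ uniform over bounded ranges of $L$.

Put $\zeta_q(v)=\Psi'(q)\iota_v$. Termwise differentiation and homogeneity give

$$
\Psi'(q)\tilde q=\langle\zeta_q,\tilde q\rangle,\qquad 
\langle\zeta_q,q\rangle=\Psi(q),\qquad \zeta_{aq}=\zeta_q\quad(a>0).
\tag{2.3}
$$

Thus $\zeta_P(D)=\zeta_{p(X)}(V)$ has conditional mean $P(Y>y_0\mid X)$. Define

$$
\varphi_P=I_0\zeta_P-\psi(P),\qquad \sigma^2(P)=P\varphi_P^2.
$$

For bounded $f$ with $Pf=0$, the derivative of $\psi((1+tf)P)$ at $t=0$ is $P(\varphi_Pf)$. So $\varphi_P$ is the efficient influence function. For $d=1$ and continuous laws, $\sigma^2$ is the variance given by formula (3.2) of Akritas (1994).

Finally, for nonnegative $q\in\mathcal K$,

$$
\Psi''(q)[\iota_\infty,\iota_\infty]
=-\sum_{m\ge2}m(m-1)g_q^{-m-1}q^{\otimes m}(r_m)
\le-2g_q^{-3}q^{\otimes2}(r_2).
\tag{2.4}
$$

This concavity is the source of the term $A_n$.

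## 3. An upper bound

**Theorem 3.1.** *Let $d<4s$ and $0<L\le L_0$. The estimator $T_n$ in (3.2) satisfies, for all large $n$,*

$$
\sup_{P\in\mathcal P}e_n(T_n,P)\le KL^{4d/(4s+d)}A_n-cL^{-2/(2s+1)}B_n .
$$

*The constants depend on $L$ only through $L_0$.*

To define the estimator, put

$$
h=c_0(nL^2)^{-1/(2s+1)},\qquad \rho=(nL^2)^{-2/(4s+d)},
$$

where $c_0$ is a small constant. Choose a step function $\omega$, supported on $[-1,1]$, such that

$$
\int_0^1\omega=1,\qquad \int u^j\omega(u)\,du=0\quad(0\le j\le\ell).
$$

It exists because $I_{[0,1]},1,\dots,u^\ell$ are linearly independent and step functions are dense in $L^2[-1,1]$. Set

$$
w(x)=I_0(x)-\beta\,\omega\{(x^1-x_0)/h\},
$$

where $\beta=1/\int\omega^2$ if $d\le4s^2/(s+1)$, and $\beta=0$ otherwise.

Cut the unit cube at the jumps of $w$. Subdivide each piece into as few congruent boxes as possible by a grid with sides at most $\rho$. This gives at most $K\rho^{-d}$ cells $Q$, on each of which $w$ has a constant value $w_Q$. For large $n$,

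$$
n\min_Q|Q|\ge n^{c}.
\tag{3.1}
$$

Indeed, $n\rho^d\asymp A_n^{-1}$, and if $\beta>0$ then $nh\rho^{d-1}\asymp B_n/(A_n\rho)\ge1/\rho$.

Let $\Pi$ be the Lebesgue $L^2$ projection onto polynomials of degree at most $\ell$ on each cell. It has the form

$$
\Pi F(x)=|Q|^{-1}\int_Q\kappa_Q(x,x')F(x')\,dx',
$$

where $\kappa_Q$ is symmetric and, by affine invariance, bounded uniformly in $Q$. For a measure $R$ on $Q\times\mathcal V$, put $R_x=\int\kappa_Q(x,x')R(dx',\cdot)$.

In (2.1), expand $g_q^{1-m}$ in powers $(1-g_q)^j$ and keep the terms with $m+j\le M=\lceil\log^2n\rceil$. Call the result $\Psi_M$. Then

$$
\Theta_{Q,M}(R)=|Q|^{-1}\int_Q\Psi_M(R_x)\,dx
$$

is a polynomial $\sum_{m\le M}R^{\otimes m}(F_m)$ with known bounded kernels $F_m$.

Let $N_Q$ be the number of observations in $Q$. If $N_Q\ge M^2$, let $\widehat\Theta_Q$ be the sum of the $U$-statistics with kernels $F_m$, computed from these observations. Otherwise put $\widehat\Theta_Q=0$. The estimator is

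$$
T_n=n^{-1}\sum_Qw_QN_Q\widehat\Theta_Q .
\tag{3.2}
$$

The use of $U$-statistics of growing order to remove bias follows Robins et al. (2008).

The theorem rests on three lemmas, proved in Appendix B. All bounds are uniform over $\mathcal P$.

**Lemma 3.1.** *We have $|P(w\zeta_P)-\psi(P)|\le K\beta Lh^{s+1}$ and*

$$
\operatorname{Var}(w\zeta_P)\le\sigma^2(P)-\beta\{\eta^3-o(1)\}h .
$$

Put $\bar p=\Pi p$ and $\bar\zeta(x)=\Pi[\zeta_{\bar p(\cdot)}](x)$. We also write $\bar\zeta$ for the random variable $\bar\zeta(X)(V)$.

**Lemma 3.2.** *We have*

$$
|P(w\bar\zeta)-P(w\zeta_P)|\le KL^2\rho^{2s},\qquad
|\operatorname{Var}(w\bar\zeta)-\operatorname{Var}(w\zeta_P)|\le K\rho^{2s}.
$$

**Lemma 3.3.** *Up to a negligible term, $T_n=n^{-1}\sum_i(w\bar\zeta)(D_i)+R_n$. The variable $R_n$ is centered and uncorrelated with the first term, and $ER_n^2\le Kn^{-2}\rho^{-d}$.*

**Proof of Theorem 3.1.** The lemmas give

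$$
e_n(T_n,P)\le-\beta\{\eta^3-o(1)\}h+K\beta^2nL^2h^{2s+2}
+K\{nL^4\rho^{4s}+n^{-1}\rho^{-d}+\rho^{2s}\}.
$$

We have $nL^2h^{2s+2}=c_0^{2s+1}h$. Also,

$$
nL^4\rho^{4s}=n^{-1}\rho^{-d}=L^{4d/(4s+d)}A_n,\qquad \rho^{2s}=o(A_n).
$$

If $\beta>0$, take $c_0$ small. If $\beta=0$, then $B_n=o(A_n)$ and it suffices to increase $K$. □

**Remark 3.1.** Without censoring, $\zeta_P=I(Y>y_0)$ is observed. Lemma 3.1, with $\beta=1/\int\omega^2$, then shows that $n^{-1}\sum_iw(X_i)I(Y_i>y_0)$ gains order $B_n$ for all $s$ and $d$.

## 4. Second-order optimality

**Theorem 4.1.** *Let $s>0$ and $d\ge1$. Let $P_0$ satisfy* A3*, and put $L'=L-[p_0]_s$. For each neighborhood $\mathcal N$ of $P_0$ and all large $n$,*

$$
\Delta_n(\mathcal N)\ge c(L'\wedge1)^4A_n-K(L')^{-2/(2s+1)}B_n .
$$

*The constants may depend on $P_0$ but not on $L$.*

**Corollary 4.1.** *Let $\mathcal U$ be either $\mathcal P$ or a neighborhood $\mathcal N$ of a law satisfying* A3*.*

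(i) *If $d<4s^2/(s+1)$, then $-\Delta_n(\mathcal U)\asymp B_n$.*

(ii) *If $4s^2/(s+1)<d<4s$, then $\Delta_n(\mathcal U)\asymp A_n$. If $d\ge4s$, then $\Delta_n(\mathcal U)\ge cA_n$ for large $n$.*

(iii) *If $d=4s^2/(s+1)$, then $-\Delta_n(\mathcal P)\asymp B_n$ for all sufficiently small $L$, and $\Delta_n(\mathcal P)\asymp B_n$ for all sufficiently large $L$.*

**Proof.** We have $A_n=o(B_n)$ exactly when $(4s-d)(2s+1)>4s+d$, that is, when $d<4s^2/(s+1)$. Parts (i) and (ii) follow from Theorems 3.1 and 4.1. In (iii), $A_n=B_n$. Fix $P_0$ with $p_0$ constant, so that $L'=L$. The upper bound is negative for small $L$, and the lower bound is positive for large $L$. □

Part (iii) includes Lipschitz dependence on two covariates.

The proof of Theorem 4.1 uses two perturbations at once. In this section put

$$
h=(nL'^2)^{-1/(2s+1)},\quad \tau=c_1L'h^s,\quad 
\rho=n^{-2/(4s+d)},\quad \gamma=c_2(L'\wedge1)\rho^s .
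$$

Since $2d/(4s+d)>1/(2s+1)$, comparison of exponents gives

$$
\tau^2+\gamma^2=o(A_n),\qquad n\gamma^2\to\infty,\qquad 
\rho^dA_n=n^{-1},\qquad (n\tau^2)^{-1}=h/c_1^2 .
\tag{4.1}
$$

The first perturbation is a smoothed efficient influence function. Let $\chi$ be a smooth function that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Let $f$ be $\chi\{(X^1-x_0)/h\}\zeta_{P_0}$ minus its $P_0$-mean. Then

$$
|f|\le K,\qquad P_0(f-\varphi_{P_0})^2\le Kh,\qquad [fp_0]_s\le Kh^{-s}.
\tag{4.2}
$$

The last bound follows from the product rule and (2.2), applied to $q\mapsto\zeta_q\,q$.

The second perturbation uses the concavity (2.4). By A3 there are $x$ with $x^1>x_0$ and $z<y_0$ such that $P_0(C\le z\mid x)>0$ and $P_0(z<Y\le y_0\mid x)>0$. By A2, a censoring in $[0,z]$ and an observed failure in $(z,y_0]$ then both have positive probability given $x$. Continuity provides a cube $Q_0\subset\{x^1>x_0\}$ on which $p_0(x)^{\otimes2}(r_2)\ge c$.

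Place $k\asymp\rho^{-d}$ disjoint cubes of side $\rho$ in $Q_0$. Fix a nonzero smooth function with integral zero and compact support in $(0,1)^d$. Let $b_j$ be its copy on the $j$th cube, obtained by translating and dilating the argument. Put

$$
a_j(D)=\frac{\gamma\,b_j(X)I(V=\infty)}{p_0(X)\{\infty\}} .
$$

For $|t|\le\tau$ and $\varepsilon\in\{-1,1\}^k\cup\{0\}$, define

$$
dP_{t,\varepsilon}=u_{t,\varepsilon}\,dP_0,\qquad 
u_{t,\varepsilon}=1+tf+\sum_j\varepsilon_ja_j .
$$

Then $P_0a_j=0$, $u_{t,\varepsilon}\to1$ uniformly, and

$$
p_{t,\varepsilon}=p_0+tfp_0+\gamma\sum_j\varepsilon_jb_j\,\iota_\infty .
$$

Hence $[p_{t,\varepsilon}-p_0]_s\le K(c_1+c_2)L'$. For small $c_1,c_2$ and large $n$, all these laws lie in $\mathcal N$.

Give $t$ the prior density $\lambda(t)=\tau^{-1}\cos^2\{\pi t/(2\tau)\}$ on $(-\tau,\tau)$. Its Fisher information is $\pi^2/\tau^2$. Write $\psi_{t,\varepsilon}$ and $\varphi_{t,\varepsilon}$ for the parameter and influence function at $P_{t,\varepsilon}$. Let $l_{t,\varepsilon}=f/u_{t,\varepsilon}$ be the score for $t$, and define

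$$
\Lambda_{t,\varepsilon}=\frac{\lambda'(t)}{\lambda(t)}+\sum_il_{t,\varepsilon}(D_i),
\qquad 
H_{t,\varepsilon}=\psi_{t,\varepsilon}+\Lambda_{t,\varepsilon}/n .
$$

The next lemma is the van Trees argument [see Gill and Levit (1995)] with its square term retained. It shows that an estimator with small excess risk must be close to $H_{t,\varepsilon}$.

**Lemma 4.1.** *For every bounded estimator $T$ and every $\varepsilon$,*

$$
\sup_{\mathcal N}e_n(T,P)\ge 
n\int E_{t,\varepsilon}(T-H_{t,\varepsilon})^2\lambda(t)\,dt-K(h+\tau^2+\gamma^2).
$$

**Proof.** Suppress the subscripts, and let $\mathbb E$ average over both $t$ and the data. Since $\lambda$ vanishes at $\pm\tau$, integration by parts gives

$$
\mathbb E\{(T-\psi)\Lambda\}=\mathbb E\,\partial_t\psi=\mathbb E\,P(\varphi l).
$$

Also $\mathbb E\Lambda^2=\pi^2/\tau^2+n\mathbb E\,Pl^2$. Expanding the square yields the identity

$$
n\mathbb E(T-H)^2=\mathbb E\,e_n(T,P)+\mathbb E\,P(\varphi-l)^2+\frac{\pi^2}{n\tau^2}.
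$$

Both $\varphi-\varphi_{P_0}$ and $l-f$ are bounded by $K(\tau+\gamma)$. Now use (4.1) and (4.2). □

**Lemma 4.2.** *Suppose that $B_n=O(A_n)$ and that $c_2$ is small. For large $n$, every $|t|<\tau$ and every $T$,*

$$
E_{t,0}(T-H_{t,0})^2+2^{-k}\sum_{\varepsilon\in\{-1,1\}^k}E_{t,\varepsilon}(T-H_{t,\varepsilon})^2\ge c\gamma^4 .
$$

**Proof.** Let $\varepsilon,\varepsilon'$ be independent uniform sign vectors, and let $\bar P_t$ be the mixture of the $P^n_{t,\varepsilon}$. We first use the standard mixture calculation of Ingster (1987). The $a_j$ are centered and have disjoint supports, and $v_j=P_0(a_j^2/u_{t,0})\le K\gamma^2\rho^d$. Therefore

$$
E_{t,0}\Big(\frac{d\bar P_t}{dP_{t,0}^n}\Big)^2
=E\Big(1+\sum_j\varepsilon_j\varepsilon_j'v_j\Big)^n
\le\prod_j\cosh(nv_j)\le e^{Kn^2\gamma^4\rho^d}\le e^{Kc_2^4}.
$$

For small $c_2$, the probabilities that $\bar P_t$ and $P_{t,0}^n$ assign to any event differ by at most $1/4$.

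We next show that the random targets are nevertheless separated. We have $p_{t,0}^\circ\ge p_0^\circ/2$ and $\sum_j\int b_j^2\ge c$. Taylor's theorem and (2.4) give

$$
\psi_{t,\varepsilon}-\psi_{t,0}\le\sum_j\varepsilon_jP_0(a_j\varphi_{t,0})-3c_3\gamma^2
$$

for some $c_3>0$. Moreover, $P_{t,\varepsilon}(l_{t,\varepsilon}-l_{t,0})=-\sum_j\varepsilon_jP_0(a_jl_{t,0})$. It follows that

$$
H_{t,\varepsilon}-H_{t,0}\le-3c_3\gamma^2+W_1+W_2,
$$

where, with $\mathbb P_n$ the empirical measure,

$$
W_1=\sum_j\varepsilon_jP_0\{a_j(\varphi_{t,0}-l_{t,0})\},\qquad
W_2=(\mathbb P_n-P_{t,\varepsilon})(l_{t,\varepsilon}-l_{t,0}).
$$

The Cauchy–Schwarz inequality on each cube gives $EW_1^2\le K\gamma^2\rho^d(h+\tau^2)$. This is $O(\gamma^2/n)$ by (4.1), because $h=O(A_n)$. Since $|l_{t,\varepsilon}-l_{t,0}|\le K\gamma$, we also have $EW_2^2\le K\gamma^2/n$. Both bounds are $o(\gamma^4)$, uniformly in $t$. Thus, under the joint law of $\varepsilon$ and the data,

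$$
H_{t,\varepsilon}\le H_{t,0}-2c_3\gamma^2
\tag{4.3}
$$

with probability at least $3/4$.

For fixed $t$, the event $\mathcal E=\{T\ge H_{t,0}-c_3\gamma^2\}$ depends only on the data. Off $\mathcal E$ we have $|T-H_{t,0}|\ge c_3\gamma^2$. On $\mathcal E$, relation (4.3) implies $|T-H_{t,\varepsilon}|\ge c_3\gamma^2$. The sum in the lemma is therefore at least

$$
c_3^2\gamma^4\{P_{t,0}^n(\mathcal E^c)+\bar P_t(\mathcal E)-1/4\}\ge c_3^2\gamma^4/2 .\qquad\square
$$

**Proof of Theorem 4.1.** Truncating $T$ to $[0,1]$ does not increase its risk. If $A_n=o(B_n)$, drop the square term in Lemma 4.1 and use (4.1). Otherwise integrate Lemma 4.2 against $\lambda$. For some $\varepsilon$, possibly zero, the square term in Lemma 4.1 is then at least $cn\gamma^4=c\,c_2^4(L'\wedge1)^4A_n$. By (4.1), this absorbs $\tau^2+\gamma^2$. □

## 5. Application to the nearest neighbor estimator

Now let $X$ be real with an arbitrary continuous distribution function $G$. Put $U=G(X)$, $u_0=G(x_0)$ and $p(u)=P(V\in\cdot\mid U=u)$. Define $\zeta_P=\zeta_{p(U)}(V)$, and define $\varphi_P$ and $\sigma^2$ as before. Let $\mathcal Q$ consist of the laws such that

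- $[p]_2\le L$ and $\eta\le u_0\le1-\eta$;
- $P(Z>y_0\mid u)\ge\eta$ and $P(Z\le y_0,\delta=1\mid u)\ge\eta$ for all $u$;
- $P(Z=z,\delta=1)=0$ for all $z$.

Assumption A2(ii) of Akritas (1994) implies $[p]_2<\infty$.

Index the observations by the rank of $X$, and let $n_0=\#\{i:X_i\le x_0\}$. Let $\widehat S_i$ be the Kaplan–Meier estimate at $y_0$ from the $N_i$ observations whose ranks are within $k$ of $i$. The NNE is

$$
\widehat S=n^{-1}\sum_iI(i>n_0)\widehat S_i .
$$

For the modified estimator, take $k=\lceil n^{1/2}\rceil$ and $b=\lceil c_0n^{4/5}\rceil$. Put $\widetilde S=n^{-1}\sum_iw_i\widehat S_i$, with the following weights.

| $i-n_0$ | $\le-2b$ | $(-2b,-b]$ | $(-b,0]$ | $(0,b]$ | $(b,2b]$ | $>2b$ |
|---|---|---|---|---|---|---|
| $w_i$ | $0$ | $-0.1$ | $0.3$ | $0.7$ | $1.1$ | $1$ |

**Theorem 5.1.** (i) *If $c_0$ is small enough in terms of $L$ and $\eta$, then for large $n$,*

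$$
-Kn^{-1/5}\le\Delta_n(\mathcal Q)\le\sup_{\mathcal Q}e_n(\widetilde S,P)\le-cn^{-1/5}.
$$

(ii) *For any deterministic sequence $k$ with $a=k/n\to0$,*

$$
\sup_{\mathcal Q}e_n(\widehat S,P)\ge cna^4-Ka-o(n^{-1}).
$$

*In particular, this supremum is at least $-Kn^{-1/3}$, and it is eventually positive if $na^3\to\infty$.*

Thus the uniform saving is at most of order $n^{2/3}$ observations for the NNE, and of order $n^{4/5}$ for $\widetilde S$.

The estimators and their approximations below are uniformly bounded. We may therefore work on the event that the empirical distribution function of $U$ is uniformly within $\eta/4$ of the identity, whose complement has exponentially small probability. On this event,

$$
\|U_{n_0+j}-u_0-j/n\|_2\le K(|j|+1)^{1/2}/n,\qquad |j|\le\eta n/2 .
\tag{5.1}
$$

Indeed, given $n_0$ and for $j\ge1$, the ratio $(U_{n_0+j}-u_0)/(1-u_0)$ has the Beta$(j,n-n_0+1-j)$ law. Its variance is at most $Kj/n^2$, and $\|n_0/n-u_0\|_2\le n^{-1/2}$ controls its mean. The case $j\le0$ is symmetric.

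For either set of weights, put $\tilde w_j=\sum_{|i-j|\le k}w_i/N_i$. The differences $\tilde w_j-w_j$ are bounded. They vanish outside clusters of $O(k)$ consecutive indices, one at each jump of $w$ and one at the right end. *They sum to zero over each cluster.* At a jump this holds by symmetry. At the right end it then follows from $\sum\tilde w_j=\sum w_j$.

**Lemma 5.1.** *Uniformly over $\mathcal Q$, $\|\widetilde S-n^{-1}\sum_iw_i\zeta_P(D_i)\|_2\le Kn^{-3/4}$.*

The proof is in Appendix B.

**Proof of Theorem 5.1.** (i) For the lower bound, translate $X$ so that $x_0=1/2$. Take $P_0$ with $X$ uniform, $Y$ uniform on $[0,2y_0]$ and $C$ exponential with a small rate, all independent. By the chain rule, a small neighborhood of $P_0$ in $\mathcal P(2,L_1)$ lies in $\mathcal Q$ when $L_1$ is small. Corollary 4.1(i) applies.

For the upper bound, let $m(u)$ and $v(u)$ be the mean and variance of $\zeta_P$ given $U=u$. By (2.2), $[m]_2+[v]_2\le K$. From (2.1), $\zeta_{p(u)}(\infty)\ge1$, while $m(u)\le1-\eta$. Hence $v\ge\eta^3$. Note that

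$$
\sigma^2=E\{I(U>u_0)v(U)\}+\operatorname{Var}\{I(U>u_0)m(U)\}.
\tag{5.2}
$$

Put $h=b/n$ and $T^*=n^{-1}\sum_iw_i\zeta_P(D_i)$. We have $\sum_i\{w_i^2-I(i>n_0)\}=-b/5$. By (5.1),

$$
nE\operatorname{Var}(T^*\mid X_1,\dots,X_n)=E\{I(U>u_0)v(U)\}-hv(u_0)/5+O(h^2).
$$

The numbers $d_j=w_{n_0+j}-I(j>0)$ are deterministic and satisfy $\sum d_j=\sum jd_j=0$. By (5.1), the conditional mean of $T^*$ equals

$$
n^{-1}\sum_iI(U_i>u_0)m(U_i)+n^{-1}\sum_jd_j\,m(u_0+j/n),
$$

up to an error of $L^2$ norm $O(h^{3/2}n^{-1/2})$. The second sum is deterministic and is $O(h^3)$ by Taylor's theorem. Together with (5.2), this gives

$$
e_n(T^*,P)\le-\eta^3h/5+Knh^6+Kh^{3/2}.
$$

For small $c_0$ the right side is at most $-cn^{-1/5}$. By Lemma 5.1, replacing $T^*$ with $\widetilde S$ changes $e_n$ by $O(n^{-1/4})$.

(ii) Take $X$ uniform, $x_0=1/2$ and no censoring. Let $m(u)=P(Y>y_0\mid u)$ be smooth with values in $[1/3,2/3]$, linear with slope $\mu>0$ on $[1/4,3/4]$, and constant on $[7/8,1]$. Given $Y\le y_0$, let $Y$ be uniform and independent of $X$. If $[m]_2$ is small, this law belongs to $\mathcal Q$.

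Here $\widehat S=n^{-1}\sum_j\tilde w_jI(Y_j>y_0)$, with $w_j=I(j>n_0)$. So $n$ times its expected conditional variance is at least the first term of (5.2) minus $Ka$. Its conditional mean is

$$
n^{-1}\sum_iI(U_i>u_0)m(U_i)-\frac\mu n\sum_{j=1}^k\frac{k+1-j}{2k+1}\,(U_{n_0+j}-U_{n_0+1-j}),
$$

because the cluster at the right end contributes zero. By (5.1), the subtracted term equals $\mu k(k+1)/(6n^2)$, up to an error of $L^2$ norm $O(a^{3/2}n^{-1/2})$. Adding variance and squared bias proves the displayed bound. Minimizing it over $a$ gives $-Kn^{-1/3}$. □

## 6. Further research

1. We have determined orders and signs, but not limiting constants. On the boundary $d=4s^2/(s+1)$, constants would be needed to locate the change of sign in $L$.
2. For $d\ge2$ our upper bound uses a smooth covariate density. The lower bound remains valid without that assumption, but may no longer be sharp.
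3. Our estimators are tuned to the class, and they need not be monotone as functions of $(x_0,y_0)$. Adaptive estimation and lower bounds for integrated risk are not treated here.

## Appendix A. Results needed for the main proofs

The first result is a form of the redistribution-to-the-right principle of Efron (1967).

**Proposition A.1.** *Let $Y$ and $C$ be independent, and let $q$ be the law of $V$. If $q\{\infty\}>0$, then $P(Y\le y_0)=\sum_{m\ge1}q^{\otimes m}(r_m)$.*

**Proof.** Take independent copies $(Y_i,C_i)$. Let $J_m$ be the first uncensored record among $1,\dots,m$ if there is one, and the last record otherwise. We claim that $Y_{J_m}$ has the law of $Y$. This is clear for $m=1$.

Condition on the first $m$ pairs $(Z_i,\delta_i)$. The index can change at the next step only if the current record is censored, say at $z$. In that case $Y_{J_m}$ has the law of $Y$ given $Y>z$. It is replaced on the independent event $\{Z_{m+1}>z\}$, and on that event $Y_{m+1}$ has the same law. This proves the claim.

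If there is no uncensored record up to $m$, then $Y_{J_m}\le y_0$ forces $Z_1,\dots,Z_m\le y_0$. Therefore

$$
0\le P(Y\le y_0)-\sum_{j\le m}q^{\otimes j}(r_j)\le\|q^\circ\|^m\to0 .\qquad\square
$$

**Proposition A.2.** *Let $\Theta(R)=\sum_{m\le M}R^{\otimes m}(F_m)$ have bounded kernels. Suppose that $|\Theta|\le K$ on the complex ball of radius $c$ about a probability measure $R$. Let $\widehat\Theta$ be the corresponding sum of $U$-statistics, based on $N\ge M^2$ independent observations $D_i$ from $R$. If $M$ exceeds a constant depending on $c$ and $K$, then*

$$
\widehat\Theta=\Theta(R)+N^{-1}\sum_i\Theta'(R)(\iota_{D_i}-R)+W,\qquad EW^2\le K'N^{-2},
$$

*where $K'$ depends only on $c$ and $K$. The variable $W$ is orthogonal to every square-integrable function of a single observation.*

**Proof.** Substitute $\iota_{D_i}=R+(\iota_{D_i}-R)$ and expand multilinearly. This gives the decomposition of Hoeffding (1948). Its $j$th term is the completely degenerate $U$-statistic with kernel

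$$
\Theta^{(j)}(R)[\iota_{D_1}-R,\dots,\iota_{D_j}-R]/j!\,.
$$

Cauchy's formula on $j$ circles of radius $c/(2j)$ bounds this kernel by $K(2j/c)^j/j!\le K_1^j$. The terms are orthogonal, and the $j$th has variance at most $K_1^{2j}/\binom Nj\le(K_1^2j/N)^j$. If $M\ge2K_1^2$, then $K_1^2j/N\le1/2$ for all $j\le M$. Hence

$$
EW^2\le\sum_{j\ge2}(K_1^2j/N)^2\,2^{2-j}\le K'N^{-2}.\qquad\square
$$

We also need the truncation error of $\Psi_M$. Put $a=|1-g_q|$ and $b=\|q^\circ\|$. The double series defining $\Psi_M$ is majorized termwise by the expansion of

$$
\sum_{m\ge1}b^m(1-a)^{1-m}=b+b^2/(1-a-b).
$$

Consequently, for complex $q$ with $a+b\le1-\eta/2$,

$$
|\Psi_M(q)|\le K,\qquad |\Psi(q)-\Psi_M(q)|\le K(1-\eta/2)^M .
\tag{A.1}
$$

The last bound is negligible.

## Appendix B. Proofs

**Proof of Lemma 3.1.** We have

$$
P(w\zeta_P)-\psi=-\beta\int\omega\{(x^1-x_0)/h\}\Psi(p(x))\,dx .
$$

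Taylor's theorem in $x^1$, the moment conditions on $\omega$ and (2.2) give the first bound.

Let $m_2(x)=\langle\zeta_{p(x)}^2,p(x)\rangle$. These functions are equicontinuous over $\mathcal P$, and Jensen's inequality gives $m_2\ge g\,P(Y>y_0\mid x)^2\ge\eta^3$. Also,

$$
\int[\{I(u>0)-\beta\omega(u)\}^2-I(u>0)]\,du=-2\beta+\beta^2\int\omega^2=-\beta .
$$

Thus $\int(w^2-I_0)m_2\le-\beta\{\eta^3-o(1)\}h$. The squared means differ by $O(\beta h^{s+1})$. □

**Proof of Lemma 3.2.** Since $\Pi$ is bounded and reproduces Taylor polynomials, $\sup\|F-\Pi F\|\le K[F]_s\rho^s$. For a bounded bilinear pairing, $\int_Q\langle\Pi F,F_1\rangle=\int_Q\langle F,\Pi F_1\rangle$. Hence

$$
\Big|\int_Q\langle F,F_1-\Pi F_1\rangle\Big|
=\Big|\int_Q\langle F-\Pi F,F_1-\Pi F_1\rangle\Big|
\le K|Q|[F]_s[F_1]_s\rho^{2s}.
\tag{B.1}
$$

Write $\zeta(x)=\zeta_{p(x)}$. For large $n$, $\bar p$ takes values in $\mathcal K$. By (2.3) and Taylor's theorem,

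$$
\int_Q\langle\bar\zeta,p\rangle=\int_Q\Psi(\bar p)
=\int_Q\Psi(p)+\int_Q\langle\zeta,\bar p-p\rangle+O(|Q|L^2\rho^{2s}).
$$

By (B.1) and (2.2), the middle term on the right is also $O(|Q|L^2\rho^{2s})$. Summing with weights $w_Q$ proves the first assertion.

Next, $\sup\|\bar\zeta-\zeta\|\le K\rho^s$. Let $\nu(x)$ be the measure $\zeta(x)p(x)$, so that $[\nu]_s\le K$. Then

$$
\int_Q\langle\bar\zeta^2-\zeta^2,p\rangle
=2\int_Q\langle\Pi\zeta-\zeta,\nu\rangle
+2\int_Q\langle\zeta_{\bar p}-\zeta_p,\Pi\nu\rangle+O(|Q|\rho^{2s}).
$$

The first integral is $O(|Q|\rho^{2s})$ by (B.1). Up to an error of that order, the second equals $\int_Q\Psi''(p)[\nu,\bar p-p]$. Apply (B.1) to it with $F=\Psi''(p)[\nu,\cdot]$. Summing with weights $w_Q^2$, and using the first assertion for the means, completes the proof. □

**Proof of Lemma 3.3.** Let $P_Q$ be the law of $(X,V)$ given $X\in Q$. Uniformly in $Q$ and $x\in Q$,

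$$
(P_Q)_x=\frac{|Q|\,\bar p(x)}{P(X\in Q)}=\frac{p(x)}{g(x)}+o(1).
$$

Since $\|R_x\|\le K\|R\|$, the bounds (A.1) hold at $q=R_x$ for all $R$ in a complex ball of fixed radius about $P_Q$.

Define $\Theta_Q$ like $\Theta_{Q,M}$, with $\Psi$ in place of $\Psi_M$. By Cauchy's inequality, the values and the first derivatives of these two functions at $P_Q$ differ negligibly. From (2.3),

$$
\Theta_Q'(P_Q)\iota_{(x,v)}=\bar\zeta(x)(v),\qquad \Theta_Q'(P_Q)P_Q=\Theta_Q(P_Q).
$$

Condition on the cell membership of every observation. If $N_Q\ge M^2$, Proposition A.2 gives

$$
N_Q\widehat\Theta_Q=\sum_{X_i\in Q}\bar\zeta(D_i)+W_Q
$$

up to a negligible term. Otherwise set $W_Q=0$. The $W_Q$ are conditionally independent and centered, have second moments at most $K$, and are orthogonal to functions of single observations.

By (3.1) and Chernoff's bound, the probability that some $N_Q<M^2$ is negligible. Since $\bar\zeta$ is bounded, the lemma follows with $R_n=n^{-1}\sum_Qw_QW_Q$. □

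**Proof of Lemma 5.1.** First consider an independent sample of size $N\in[k+1,2k+1]$ from a law $q$ with $q\{\infty\}\ge\eta$ and no uncensored atoms. Permute the sample at random. An uncensored observation is a record exactly when it comes first in its risk set. These events are independent, with probabilities equal to the reciprocals of the risk-set sizes. The Kaplan–Meier estimate is therefore the conditional probability, given the sample, that there is no uncensored record in $[0,y_0]$.

Equivalently, it is one minus the sum of the $U$-statistics with kernels $r_1,\dots,r_N$. Stopping this sum at $M$ gives the $U$-statistic estimator of $\Psi_M(q)$. The omitted part lies in $[0,1]$ and has mean at most $K(1-\eta)^M$. By Proposition A.2, (A.1) and (2.3), the Kaplan–Meier estimate equals

$$
N^{-1}\sum_j\zeta_q(V_j)+W,\qquad EW=0,\quad EW^2\le Kk^{-2},
\tag{B.2}
$$

up to a negligible term.

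Now split the indices $i$ into residue classes modulo $2k+2$. Within one class the windows are disjoint and are separated by single order statistics. Condition on the order statistics adjacent to these windows. The windows are then independent samples. The $i$th is drawn with $U$ uniform on an interval $J_i$, and the Beta law of its length gives $E|J_i|^4\le K(k/n)^4$.

Let $q_i$ be the average of $p$ over $J_i$. The variable $\zeta_{q_i}(V)-\zeta_{p(U)}(V)$ is bounded by $K|J_i|$. Its mean is $\Psi(q_i)-|J_i|^{-1}\int_{J_i}\Psi(p)$, which is $O(|J_i|^2)$ by Taylor's theorem. By (B.2), the variables

$$
R_i=\widehat S_i-N_i^{-1}\sum_{|j-i|\le k}\zeta_P(D_j)
$$

have conditional means $O(|J_i|^2)$ and conditional variances $O(k^{-2}+|J_i|^2/k)$, up to negligible terms. They are conditionally independent within the class.

The sequence $w_i$ has bounded variation, whatever the value of $n_0$. Summation by parts and Doob's maximal inequality therefore bound the $L^2$ norm of $\sum w_iR_i$ over one class by

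$$
K\{(n/k)(k/n)^2+(n/k)^{1/2}k^{-1}\}\le Kn^{-1/4}.
$$

Summing over the $2k+2$ classes and dividing by $n$ gives

$$
\Big\|\widetilde S-n^{-1}\sum_j\tilde w_j\zeta_P(D_j)\Big\|_2\le Kn^{-3/4}.
$$

It remains to replace $\tilde w$ by $w$. Only $O(k)$ weights differ. Conditioning on the covariates shows that $n^{-1}\sum_j(\tilde w_j-w_j)\{\zeta_P(D_j)-m(U_j)\}$ has norm $O(k^{1/2}/n)=O(n^{-3/4})$.

Finally, the differences sum to zero over each cluster, $m$ is Lipschitz, and $\|\max_j|U_j-j/n|\|_2\le Kn^{-1/2}$. Hence $n^{-1}\sum_j(\tilde w_j-w_j)m(U_j)$ has norm at most $K(k/n)(k/n+n^{-1/2})=O(n^{-1})$. □
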